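# Contextual Combinatorial Volatile Bandits with Random Arrivals: Optimal Regret Exponents against an Arbitrary Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the contextual combinatorial volatile multi-armed bandit (CCV-MAB), a learner uses a computation oracle to select $K$ of the $M$ base arms that arrive in each round. It is usually compared with a fraction $\alpha$ of the optimal reward. We compare it with the reward that the oracle itself would collect if it were given the true expected outcomes. The oracle needs no approximation guarantee, may be discontinuous and may change in every round. We assume that expected outcomes are Lipschitz in $D$-dimensional contexts and that rewards are Lipschitz, but not necessarily monotone, in the expected outcomes. We also assume that, once the reward and the oracle of a round are fixed, base arms arrive independently and their expected outcomes have unknown densities with known regularity $s\in(0,1]$. For rewards with bounded second derivatives, we obtain $\tilde O(\mathrm{poly}(M)\,T^{(D+1)/(D+2+s)})$ regret. For general Lipschitz rewards, we obtain $\tilde O((KT)^{(D+1)/(D+2)}+\mathrm{poly}(M)\sqrt T)$ regret. For fixed $s$, both results use polynomially many oracle calls. Both exponents are optimal even when the oracle is exact.

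## 1 INTRODUCTION

A multi-armed bandit (MAB) learner must learn unknown rewards while collecting them. In the combinatorial MAB, it selects a set of base arms, called a super arm, and observes their outcomes. In CCV-MAB [Chen et al., 2018, Nika et al., 2020], the available base arms also change over time, and contexts link new arms to those seen earlier. Worker selection in crowdsourcing is a typical application.

Finding the best super arm is often intractable, so the learner relies on an oracle. Following [Chen et al., 2013], one assumes that the oracle has approximation ratio $\alpha$ and measures the regret against $\alpha$ times the optimum. This benchmark can hide the whole cost of learning. An oracle with ratio $1/2$ may be nearly exact on typical inputs, and then a learner can lose almost half of the attainable reward without incurring any $\alpha$-regret. For heuristics with no ratio, the benchmark says nothing.

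We ask whether the learner can do as well as its own oracle would do with full knowledge. The difficulty is that an arbitrarily small estimation error can change the oracle's output completely, even when the error concerns an arm that is never selected. We show that random arrivals remove this difficulty.

**Contribution and Comparison with the Related Works**

Under the arrival assumption of Section 2.3, we prove three results about the regret against an arbitrary oracle.

1. For rewards with bounded second derivatives, the exponent $(D+1)/(D+2+s)$ is achievable (Theorem 1). This class contains every normalized reward of independent Bernoulli outcomes. Estimation errors of size $\varepsilon$ cost only about $\varepsilon^{1+s}$ per round, although the oracle has no optimality or continuity property.
2. For Lipschitz rewards, the leading term of the regret is $\tilde O((KT)^{(D+1)/(D+2)})$, with no dependence on $M$ (Theorem 2).
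3. Neither exponent can be improved, even with an exact oracle and unlimited computation (Theorem 3).

Without the arrival assumption, the regret can be linear unless the number of rounds or queries is exponential in $K$ (Proposition 1).

Table 1: Comparison with related work.

| Properties | This work | [Nika et al., 2020] | [Chen et al., 2018] | [Kong et al., 2021] |
|---|---|---|---|---|
| Benchmark | Oracle's reward | $\alpha\cdot$opt | $(1-1/e)\cdot$opt | Oracle's reward |
| Oracle | Arbitrary | $\alpha$-approximate | Greedy | Greedy |
| Arrivals | Random, regular | Arbitrary | Arbitrary | Fixed arms |
| Calls per round | Polynomial | One | One | One |
| Exponent of $T$ | $\frac{D+1}{D+2+s}$ or $\frac{D+1}{D+2}$ | $\frac{\bar D+1}{\bar D+2}+\epsilon$ | $\frac{D+2}{D+3}$ | Gap-dependent bound |

Our starting point is the ACC-UCB algorithm of [Nika et al., 2020], whose $\alpha$-regret depends on an approximate optimality dimension $\bar D\le D$. On the cube, $\bar D=D$ whenever $\alpha<1$ and the optimal rewards are positive, because the approximately optimal contexts then contain an open set. We strengthen the benchmark and drop monotonicity, and for smooth rewards we go below the exponent $(D+1)/(D+2)$. In exchange, we need random arrivals and more oracle calls.

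Regret against the greedy algorithm was studied for fixed arms by [Lin et al., 2015, Kong et al., 2021]. Thompson sampling can have linear $\alpha$-regret [Wang and Chen, 2018], and [Perrault, 2022] gives a structural condition on the oracle that prevents this. The probability matching argument [Russo and Van Roy, 2014, Wen et al., 2015] applies to any oracle, but it requires the unknown parameter to be drawn from a known prior. Our bounds hold for each fixed mean function. The recent optimal contextual bounds of [Qin and Zhang, 2026] concern linear rewards and tractable action sets.

Fast rates under margin conditions are known for classification [Audibert and Tsybakov, 2007] and for contextual MAB [Perchet and Rigollet, 2013]. Those analyses compare the learner with an exact maximizer, so that mistakes occur only near ties. This fails for an arbitrary oracle. The exponent in Theorem 1 corresponds to the rate of [Audibert and Tsybakov, 2007] without a lower bound on the context density, and our lower bound adapts their construction.

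Several of our tools have earlier sources. The arrival model is a form of smoothed analysis [Beier and Vöcking, 2006, Kannan et al., 2018], and the context tree follows [Bubeck et al., 2011, Nika et al., 2020]. Our first subroutine draws on stagewise elimination [Auer, 2002], stochastic localization [Eldan, 2013] and the Gaussian mechanism [Dwork and Roth, 2014]. Our second uses the method of conditional expectations. Related coordinatewise procedures appear in [Hartline and Lucier, 2010, Etesami et al., 2020, Gergatsouli et al., 2020].

Section 2 states the problem, Section 3 gives the algorithm, Section 4 analyzes it and Section 5 concludes. Deferred proofs appear in full in the supplemental material after the references.

## 2 PROBLEM FORMULATION

### 2.1 Base Arms, Super Arms and Rewards

A base arm has a context $x\in\mathcal X=[0,1]^D$ and an outcome in $[0,1]$ with unknown mean $\mu(x)$. Given the past, the contexts and the selection, the outcomes in a round are independent with these means.

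**Assumption 1.** *$|\mu(x)-\mu(x')|\le\|x-x'\|_2$ for all $x,x'\in\mathcal X$.*

In each round, $M>K$ base arms arrive. (The upper bounds are unchanged if the number varies between $K$ and $M$.) A super arm is a $K$-element subset of $[M]$. When the expected outcomes are $z\in[0,1]^M$, super arm $S$ has expected reward $u_t(S,z)$ in round $t$.

**Assumption 2.** *$u_t(S,z)\in[0,K]$ and $|u_t(S,z)-u_t(S,z')|\le\sum_{i\in S}|z_i-z_i'|$.*

After shifting and scaling, this covers the rewards of [Nika et al., 2020]. Among our upper bounds, only Theorem 1 needs the next assumption.

**Assumption 3.** *Each $u_t(S,\cdot)$ is twice continuously differentiable, with second partial derivatives bounded in absolute value by $2$.*

If the reward is a function of independent Bernoulli outcomes, Assumption 3 follows from Assumption 2. Indeed, $u_t(S,\cdot)$ is then multilinear, so each first derivative is affine in each coordinate and takes values in $[-1,1]$.

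### 2.2 The Learning Problem

An *oracle* is any measurable map from $[0,1]^M$ to super arms. A randomized oracle is covered by fixing its seed at the start of the round. Round $t$ proceeds as follows.

1. Knowing $\mu$ and the past, the environment chooses $u_t$, an oracle $\mathcal O_t$ and distributions $P_{t,1},\dots,P_{t,M}$ on $\mathcal X$. It may randomize.
2. Contexts $x_i^t\sim P_{t,i}$ are drawn independently and revealed. The distributions are not revealed.
3. The learner queries $\mathcal O_t$ and $u_t$ at inputs of its choice, selects $S^t$ and observes the outcomes of the arms in $S^t$.

Let $v^t=(\mu(x_1^t),\dots,\mu(x_M^t))$ and $V_t(\theta)=u_t(\mathcal O_t(\theta),\theta)$. The regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big[V_t(v^t)-u_t(S^t,v^t)\big].$$

If the oracles have approximation ratio $\alpha$, then $\mathrm{Reg}(T)$ bounds the expected $\alpha$-regret from above. The two can be far apart.

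**Example 1.** Let $D=K=1$, $M=2$, $\mu(x)=x$ and $u_t(\{i\},z)=(1+z_i)/2$, with uniform contexts and Bernoulli outcomes. The indices of ACC-UCB lie in a countable set. Let the oracle return arm 1 when both inputs lie in that set, and the better arm otherwise. This oracle has ratio $1/2$ and is almost surely exact on $v^t$. The $1/2$-regret of ACC-UCB is never positive, yet its regret is $\mathrm{Reg}(T)=T/12$.

### 2.3 Properties of the Arrivals

For a density $p$ on $\mathbb R$ and $\rho>0$, let $p_\rho(z)=\inf_{|a|<\rho}p(z+a)$.

**Definition 1.** *A random variable is $(L,s)$-regular if it has a density $p$ that vanishes outside $[0,1]$ and satisfies $\int p_\rho\ge1-L\rho^s$ for all $\rho>0$.*

**Assumption 4.** *For known $L\ge1$ and $s\in(0,1]$, the variable $\mu(x)$ with $x\sim P_{t,i}$ is $(L,s)$-regular for all $t$ and $i$.*

Every density of bounded variation is regular with $s=1$ and $L$ equal to twice its total variation. The contexts themselves need not have a density.

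For $\rho>|a|$, both $p(z)$ and $p(z+a)$ are at least $p_\rho(z)$. Also, $p_\rho$ vanishes outside $[\rho,1-\rho]$. Hence a regular variable $v$ satisfies

$$\|p(\cdot+a)-p\|_1\le2L|a|^s,\qquad \mathbb P(v\notin[\rho,1-\rho])\le L\rho^s.\tag{1}$$

**Example 2.** In the crowdsourcing model of [Nika et al., 2020], given the locations, a worker's expected outcome is $cU^2$, where $U$ is uniform on $[0,1]$ and $0.24\le c\le0.4$. Its density decreases on $(0,c]$, so $\int p_\rho\ge1-\sqrt{2\rho/c}$. Thus Assumption 4 holds with $L=3$ and $s=1/2$. With $D=2$ and the number of workers capped, Theorem 1 gives $\tilde O(T^{2/3})$ regret against any oracle.

## 3 THE LEARNING ALGORITHM

The algorithm is called *Adaptive Contextual Combinatorial Oracle Matching* (ACC-OM). It maintains a dyadic tree on $\mathcal X$, which starts as a single leaf with estimate $1/2$. Let $\ell=(D+2)\log(2KT)$. A leaf of depth $h$ has *width* $2(1+\sqrt D)2^{-h}$. Once it has received $\lceil4^h\ell\rceil$ outcomes, it is split into $2^D$ children at the end of the round. The children take the average of those first $\lceil4^h\ell\rceil$ outcomes as their estimate.

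Within a round we omit $t$. We write $\hat v_i$ and $w_i$ for the estimate and width of the leaf containing $x_i$, and $w(S)=\max_{i\in S}w_i$. Arguments of $\mathcal O$, $u$ and $\nabla u$ are clipped to $[0,1]^M$, and ties are broken by a fixed rule.

**Algorithm 1** ACC-OM

*Input:* a subroutine (FOCUS or SWEEP) with its threshold $\bar w$. In each round:

1. Observe the contexts and read $(\hat v_i,w_i)$, $i\in[M]$, from the tree.
2. If some $w_i>\bar w$, call the round *wide* and select any super arm containing $i$.
3. Otherwise select the super arm returned by the subroutine.
4. Observe the outcomes and update the tree.

### 3.1 FOCUS

FOCUS queries the oracle in a shrinking random neighborhood of $\hat v$. It shrinks a coordinate only while that arm belongs to a competitive super arm. Given an integer $H\ge1$, set

$$\tau_j=2^{-j}(LM^2)^{-1/s},\qquad \tau=\tau_H,\qquad m=\lceil M(H+1)\tau^{-10/s}\rceil,$$

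$$\lambda=\sqrt{8\log(2m)},\qquad W=130M\lambda^3\sqrt{M(H+1)},\qquad \bar w=\tau_0/W.$$

With independent standard normal variables $\xi_i^j$, define the *centers*

$$y_i^0=\hat v_i+\tau_0\xi_i^0,\qquad y_i^j=\tfrac14y_i^{j-1}+\tfrac34\hat v_i+\tfrac{\sqrt3}{2}\tau_j\xi_i^j.\tag{2}$$

Start with $A_0=[M]$ and an empty list. In stage $j=0,\dots,H$:

1. For each arm $i$, let $j(i)$ be the last stage $j'\le j$ with $i\in A_{j'}$. Draw $m$ independent vectors $\theta$ from $Q_j=\bigotimes_i\mathcal N(y_i^{j(i)},\tau_{j(i)}^2)$.
2. Add to the list each output $\mathcal O(\theta)$ that is contained in $A_j$. Call the resulting list $\mathcal L_j$. The *score* of a super arm $S$ is $u(S,y^j)$.
3. If $j=H$, return the listed super arm with the top score.
4. Keep only the super arms whose scores are within $4K\lambda\tau_j$ of the top score. Let $A_{j+1}$ be their union.
5. If some $i\in A_{j+1}$ has $w_i>\tau_{j+1}/W$, return a kept super arm containing $i$.

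### 3.2 SWEEP

SWEEP searches the confidence intervals one coordinate at a time, and simulates the coordinates that it has not yet reached. Let $\lfloor a\rfloor_2$ be the largest integer power of two that is at most $a$. Given $\delta\in(0,1]$, set

$$k=\lceil4/s\rceil,\qquad \kappa=\delta^{1/(k+1)}/M,\qquad \sigma=\lfloor(\kappa/(2L))^{1/s}\rfloor_2,$$

$$\bar w=\lfloor\kappa\sigma/4\rfloor_2,\qquad \gamma=\min\{\bar w,\lfloor(\delta/(ML))^{1/s}\rfloor_2\},\qquad n=\lceil2M^2\delta^{-2}\log(2\gamma^{-k})\rceil.$$

Partition $[0,1]$ into *coarse cells* of length $\sigma$, and also into *fine cells* of length $\gamma$. The *core* of a coarse cell $[a,a+\sigma)$ is $[a+\bar w,a+\sigma-\bar w)$, which is a union of fine cells. Let $I_i$ be the core of the coarse cell containing $\hat v_i$. A fine cell is *admissible* for arm $i$ if it meets $[\hat v_i-w_i,\hat v_i+w_i]$.

For an assignment $\mathbf a$ of fine cells to some of the arms, let $F(\mathbf a)=\mathbb E V(\Theta)$. Here the coordinates of $\Theta$ are independent, and $\Theta_i$ is uniform on its fine cell if $i$ is assigned and uniform on $I_i$ otherwise.

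For every $J\subseteq[M]$ with $|J|\le k$:

1. Form blocks: first $J$, then each remaining arm by itself.
2. Process the blocks in order. For every admissible extension of the current assignment to the block, estimate $F$ from $n$ fresh samples. Adopt the extension with the largest estimate.
3. Draw $\theta^J$ uniformly from the product of the assigned cells.

Let $\theta$ maximize $V$ among the vectors $\theta^J$, and return $\mathcal O(\theta)$.

## 4 REGRET ANALYSIS

### 4.1 Preliminaries

Throughout, $C$ denotes constants that depend only on $D$ and $s$. The notation $\tilde O$ hides such constants and powers of $\log(MLT)$. We begin with the tree.

**Lemma 1.** *With probability at least $1-1/(KT)$, in every round, the estimate of every leaf is within its width of $\mu$ throughout that leaf. Moreover, on every sample path:*

*(a) for $0<r\le1/K$, at most $C\ell r^{-(D+2)}$ selected arms have width greater than $r$;*

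*(b) for $r>0$, the widths of selected arms that lie in $(r,1/K]$ sum to at most $C\ell r^{-(D+1)}$.*

The next two lemmas concern a single round with fixed $u$ and $\mathcal O$. In both, the triples $(v_i,\hat v_i,w_i)$ are independent across arms, each $v_i$ is $(L,s)$-regular, $\hat v_i\in[0,1]$ and $|\hat v_i-v_i|\le w_i$. The estimate and width of an arm may depend on its true mean in any way. We write $S$ for the selected super arm.

**Lemma 2.** *Under Assumptions 2 and 3, ACC-OM with FOCUS satisfies*

$$\mathbb E[V(v)-u(S,v)]\le CKLM\lambda^2\tau^{1+s}+19K\lambda W\,\mathbb E\big[w(S)\,\mathbb I\{\tau/W<w(S)\le\bar w\}\big]+4K\lambda\,\mathbb P(\text{wide}).$$

*Sketch of proof.* Suppose first that $\hat v=v$. Then $v$ resembles one more draw from $Q_j$, so the final list contains a super arm that scores at least as well as $\mathcal O(v)$. The final center is unbiased for $v$, and $v$ is nearly unbiased for the center, so the first-order loss cancels. Estimation error disturbs this cancellation by an amount proportional to the difference between the gradients of the two super arms. Whenever that difference is large, a slightly shifted center makes the learner strictly beat the oracle in score. The shifted center is almost as likely as the original one, and its gain pays for the disturbance. The full proof is in Section C. ■

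**Lemma 3.** *Under Assumption 2, ACC-OM with SWEEP satisfies*

$$\mathbb E[V(v)-u(S,v)]\le4K\delta+2\,\mathbb E\sum_{i\in S}w_i\,\mathbb I\{w_i\le\bar w\}+K\,\mathbb P(\text{wide}).$$

The middle term is the usual bound for an optimistic learner with an exact oracle. Neither lemma uses Assumption 1, so both apply to other models that provide confidence intervals.

### 4.2 A Fast Rate for Smooth Rewards

**Theorem 1.** *Let Assumptions 1–4 hold. Run ACC-OM with FOCUS, where $H$ is the least positive integer with $\tau_H\le M^{3/2}T^{-1/(D+2+s)}$. For arbitrary oracles,*

$$\mathrm{Reg}(T)=\tilde O\Big(KLM^4\,T^{\frac{D+1}{D+2+s}}+K(LM^4)^{\frac{D+2}{s}}\Big).$$

*For fixed $s$, the number of queries per round is polynomial in $M$, $L$ and $T$.*

*Proof.* Whether the estimates are valid in round $t$ is determined by the past. Rounds with invalid estimates contribute at most $1$ to the regret in total. In the other rounds, condition on the past and on the environment's choices, and apply Lemma 2. Each wide round selects an arm of width greater than $\bar w$, and $\bar w\le1/K$. Lemma 1 therefore gives

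$$\mathrm{Reg}(T)\le1+CKLM\lambda^2T\tau^{1+s}+CK\lambda\ell\,W(W/\tau)^{D+1}+CK\lambda\ell\,(W/\tau_0)^{D+2}.$$

We have $\lambda=\tilde O(1)$ and $W=\tilde O(M^{3/2})$. The second term is $\tilde O(KLM^4T^{(D+1)/(D+2+s)})$, and the last is $\tilde O(K(LM^4)^{(D+2)/s})$. If $H\ge2$, then $\tau>\frac12M^{3/2}T^{-1/(D+2+s)}$, so the third term is $\tilde O(KM^{3/2}T^{(D+1)/(D+2+s)})$. If $H=1$, the third term is at most a constant times the last.

FOCUS makes at most $(H+1)m$ oracle calls and $(H+1)^2m$ reward evaluations. Both numbers are polynomial, because $1/\tau\le2\max\{1/\tau_0,T\}$. ■

### 4.3 Regret When the Reward is Only Lipschitz

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. Run ACC-OM with SWEEP and $\delta=(KT)^{-1/(D+2)}$. For arbitrary oracles,*

$$\mathrm{Reg}(T)\le C\log(2KT)\Big[(KT)^{\frac{D+1}{D+2}}+K(LM^2)^{\frac{D+2}{s}}\sqrt{KT}\Big].$$

*For fixed $s$, the number of queries per round is polynomial in $M$, $L$ and $T$.*

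*Proof.* Sum Lemma 3 over the rounds as before. The selected widths that are at most $\delta$ sum to at most $KT\delta$. Lemma 1 handles the others, and gives

$$\mathrm{Reg}(T)\le1+6KT\delta+C\ell\delta^{-(D+1)}+CK\ell\,\bar w^{-(D+2)}.$$

The bound follows from $1/\bar w\le CL^{1/s}\kappa^{-2/s}\le C(LM^2)^{1/s}\delta^{-1/2}$. SWEEP evaluates $V$ at most $(M+1)^k((M+1)\gamma^{-k}n+1)$ times. ■

### 4.4 Lower Bounds

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $D,K,T\ge1$, $M=2K$, $L\ge64$ and $s\in(0,1]$. Every learner, with any number of queries, has:*

*(a) $\mathrm{Reg}(T)\ge c(KT)^{(D+1)/(D+2+s)}$ on some instance that satisfies Assumptions 1–4 and has a monotone affine reward and an exact oracle;*

*(b) $\mathrm{Reg}(T)\ge c(KT)^{(D+1)/(D+2)}$ on some instance that satisfies Assumptions 1, 2 and 4 and has an exact oracle.*

Thus, in each reward class, the minimax exponent is the same for arbitrary oracles as for exact ones. Some restriction on the arrivals is needed for such a conclusion.

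**Proposition 1.** *Let $M=2K$, and suppose that a learner makes at most $N$ queries in total, where $N+T\le2^K/4$. Then $\mathrm{Reg}(T)\ge T/4$ on some instance with fixed contexts that satisfies Assumptions 1–3 and has $1/2$-approximation oracles.*

## 5 CONCLUSION

With independent and regular arrivals, a CCV-MAB learner can compete with the actual performance of any oracle using polynomially many queries. The optimal exponent is $(D+1)/(D+2+s)$ for smooth rewards and $(D+1)/(D+2)$ for Lipschitz rewards. The polynomials in our query bounds are large, and we make no claim of practical efficiency. The smallest sufficient number of queries and the best dependence on $M$ in Theorem 1 remain open.

## SUPPLEMENTAL MATERIAL

### A Proof of Lemma 1

Fix a dyadic cell of depth $h$. Order the outcomes that it receives as a leaf by round, and then by index. Their deviations from their means are martingale differences. By the Azuma–Hoeffding inequality, the probability that the cell is split with an average deviation above $2^{-h}$ in absolute value is at most $2e^{-2\ell}$.

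Only cells with $4^h\le KT$ can be split, and there are at most $2(KT)^{D/2}$ of them. The total failure probability is therefore at most $1/(KT)$. Outside this event, Assumption 1 shows that each child's estimate has error at most $(1+\sqrt D)2^{-h}$, which is its width. The root's estimate is always valid.

A leaf of depth $h$ receives at most $4^h\ell+K$ selections, and there are $2^{hD}$ cells of that depth. Summing over the depths with width greater than $r$ gives at most $C(\ell r^{-(D+2)}+Kr^{-D})$ selections. This proves (a), since $K\le r^{-2}$.

For (b), apply (a) at each $2^jr<1/K$, $j\ge0$. The sum of widths is at most $\sum_{j\ge0}2^{j+1}r\cdot C\ell(2^jr)^{-(D+2)}\le C\ell r^{-(D+1)}$. ■

### B Two Changes of Measure

Let $\beta=e^{-\lambda^2/2}=(2m)^{-4}$. Note that $\lambda\ge3$ and $M(H+1)m\beta\le\tau^2$.

**Lemma 4.** *Let $P$ and $P'$ be Gaussian laws with the same covariance, whose means are at Mahalanobis distance at most $\eta\le1/(4\lambda)$. If $|g|\le B$, then*

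$$|\mathbb E_{P'}g-\mathbb E_Pg|\le2\eta\lambda\,\mathbb E_P|g|+4B\beta.$$

*In particular, if also $g\ge0$, then $\mathbb E_{P'}g\le2\mathbb E_Pg+4B\beta$.*

*Proof.* We may assume that the distance equals $\eta$. Then $dP'/dP=e^{\eta Z-\eta^2/2}$, where $Z\sim\mathcal N(0,1)$ under $P$ and $Z\sim\mathcal N(\eta,1)$ under $P'$. On $\{|Z|\le\lambda+\eta\}$, the exponent has absolute value at most $1.1\eta\lambda\le0.275$, so the ratio is within $2\eta\lambda$ of $1$. The complement has probability at most $2\beta$ under each law. ■

Write $\phi_a$ for the $\mathcal N(0,a^2)$ density, and $\phi=\phi_1$.

**Lemma 5.** *Let $v_1,\dots,v_M$ be independent and $(L,s)$-regular with densities $p_i$. Let $y^0=v+\tau_0\xi$, where $\xi$ is an independent standard normal vector, and let $\bar p_i=p_i*\phi_{\tau_0}$. Then $\Lambda=\prod_ip_i(v_i)/\bar p_i(y_i^0)$ satisfies $\mathbb E\Lambda^{s/4}\le C$.*

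*Proof.* Consider one coordinate, omit its index and put $r=p(v)/\bar p(y^0)$.

The quantity $\mathbb E(1-1/r)_+$ is the total variation distance between the joint densities $p(v)\phi_{\tau_0}(y^0-v)$ and $\bar p(y^0)\phi_{\tau_0}(y^0-v)$. With $\xi'$ an independent copy of $\xi$, (1) gives

$$\mathbb E(1-1/r)_+\le\tfrac12\,\mathbb E\|p-p(\cdot+\tau_0(\xi-\xi'))\|_1\le2L\tau_0^s=2/M^2.$$

Next, $\phi(\xi-a)+\phi(\xi+a)\ge\phi(\xi)$ for $|a|\le1$. Hence $\bar p(y^0)\ge p_\rho(v)(\rho/\tau_0)\phi(\xi)$ for $\rho\le\tau_0$. Also,

$$\mathbb P(p(v)>2p_\rho(v))\le2\int(p-p_\rho)\le2L\rho^s.$$

Let $N$ be the least integer $j\ge0$ with $p(v)\le2p_{2^{-j}\tau_0}(v)$. Then $\mathbb P(N>j)\le2\cdot2^{-js}$ and $r\le2^{N+1}/\phi(\xi)$. Since $N$ and $\xi$ are independent and $\mathbb E\phi(\xi)^{-1/2}<\infty$, we get $\mathbb Er^{s/2}\le C$. By the Cauchy–Schwarz inequality,

$$\mathbb Er^{s/4}\le1+\mathbb E\big[r^{s/4}(1-1/r)_+\big]\le1+C/M.$$

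Multiplying over the $M$ independent coordinates proves the lemma. ■

### C Proof of Lemma 2

Let $S^*=\mathcal O(v)$, and for any super arm $S'$ let $f_{S'}(z)=u(S',z)-u(S^*,z)$. The regret of the round is $-f_S(v)$.

**Step 1: The full run and the ideal run.** For the analysis, modify the procedure in two ways. First, skip the test for a wide round and step 5 of FOCUS, so that stage $H$ is always reached. Second, in (2), replace $\hat v_i$ by $v_i$ at every stage $j$ with $w_i>\tau_j/W$. Call this the *full run*. Denote its law by $\mathbb P$, its output by $\tilde S$ and its last center by $y=y^H$.

The actual algorithm uses $y_i^j$ only if $i\in A_j$, and in that case $w_i\le\tau_j/W$. So it agrees with the full run until it makes its selection.

Let $\mathbb P^*$ be the law of the full run when $v$ replaces $\hat v$ everywhere in (2). Under $\mathbb P^*$, induction on $j$ shows that $y^j-v\sim\mathcal N(0,\tau_j^2I)$, independently of $v$.

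The full run is a fixed function of $y^0$, the vectors $y^j-y^{j-1}/4$, and the standard normal variables used to sample from the $Q_j$. Given $(v,\hat v,w)$, these are independent Gaussians with the same variances under both laws. At most $M(H+1)$ of their means differ, each by at most $1/W$ standard deviations. Thus Lemma 4 applies to $\mathbb P^*$ and $\mathbb P$, conditionally and hence after averaging, with

$$\eta=\sqrt{M(H+1)}/W=1/(130M\lambda^3).$$

**Step 2: A good event.** Let $\mathcal E_1$ be the event that $\|y^j-v\|_\infty\le\lambda\tau_j$ for all $j$. Then $\mathbb P^*(\mathcal E_1^c)\le2M(H+1)\beta\le2\tau^2$.

Let $\mathcal E_2$ be the following event: at every stage $j$ with $S^*\subseteq A_j$, each $i\in S^*$ belongs to some $S'\in\mathcal L_j$ with $u(S',y^j)\ge u(S^*,y^j)$.

To bound its probability, define a third law $\mathbb P^\circ$. Draw $y^0$ from $\bigotimes_i\bar p_i$, draw $v\sim\mathcal N(y^0,\tau_0^2I)$, and continue as under $\mathbb P^*$. Then $d\mathbb P^*/d\mathbb P^\circ=\Lambda$.

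For $j\ge1$, revealing $y_i^j$ amounts to observing $v_i$ with independent Gaussian noise of variance $4\tau_j^2/3$. This updates the law $\mathcal N(y_i^{j-1},4\tau_j^2)$ to $\mathcal N(y_i^j,\tau_j^2)$. Moreover, $A_j$ is determined by the centers and samples used earlier. So under $\mathbb P^\circ$, given the centers used up to stage $j$ and the samples of earlier stages, $v$ has law $Q_j$. It is therefore exchangeable with the $m$ samples of stage $j$.

Fix $i$ and $j$. Give a vector $\theta$ the value $u(\mathcal O(\theta),y^j)$ if $i\in\mathcal O(\theta)\subseteq A_j$, and $-\infty$ otherwise. If $\mathcal E_2$ fails at $(i,j)$, then $v$ has strictly greater value than all $m$ samples. This has probability at most $1/(m+1)$ under $\mathbb P^\circ$. A union bound, Lemma 5 and Markov's inequality give

$$\mathbb P^*(\mathcal E_2^c)\le\tau^{-8/s}\frac{M(H+1)}{m}+\mathbb P^*(\Lambda>\tau^{-8/s})\le C\tau^2.$$

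Put $\mathcal E=\mathcal E_1\cap\mathcal E_2$. By Lemma 4,

$$\mathbb P^*(\mathcal E^c)+\mathbb P(\mathcal E^c)\le C\tau^2.\tag{3}$$

**Step 3: The list on the good event.** Assume $\mathcal E$, and fix $z$ with $\|z-v\|_\infty\le\lambda\tau$. Let $r_j=2K\lambda\tau_j$. At stage $j$, the score of any super arm is within $r_j$ of its reward at $z$. We claim that for every $j$,

$$S^*\subseteq A_j\quad\text{or}\quad\max_{S'\in\mathcal L_j}f_{S'}(z)\ge0.\tag{4}$$

This holds for $j=0$. Suppose it holds for some $j<H$. The member of $\mathcal L_j$ that is best at $z$ scores within $2r_j$ of the top, so it is kept. Hence the second alternative persists once it holds.

If the second alternative fails, then $S^*\subseteq A_j$ and $S^*$ beats the whole list at $z$. Its score is then at least the top score minus $2r_j$. By $\mathcal E_2$, each of its arms belongs to a kept super arm, so $S^*\subseteq A_{j+1}$. This proves (4).

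Take $z=v$. Under either alternative, the top score is at least $V(v)-r_j$. Therefore

$$f_{S'}(v)\ge-4r_j\quad\text{for every }S'\in\mathcal L_j\text{ scoring within }2r_j\text{ of the top}.\tag{5}$$

Now take $z=y$ and $j=H$. Under either alternative,

$$f_{\tilde S}(y)=\max_{S'\in\mathcal L_H}f_{S'}(y)\ge0.\tag{6}$$

**Step 4: Decomposition of the regret.** Let $\mathcal D=\{v\in[2\lambda\tau,1-2\lambda\tau]^M\}$ and $\mathcal G=\mathcal E\cap\mathcal D$. By (1), $\mathcal D^c$ has probability at most $2ML\lambda\tau^s$ under both $\mathbb P$ and $\mathbb P^*$. Set $b=\tau/(8\lambda)$, and define

$$d=\nabla u(\tilde S,y)-\nabla u(S^*,y),\qquad X=\langle d,y-v\rangle,$$

$$\Gamma(z)=\min\Big\{2b,\ \max_{S'\in\mathcal L_H}f_{S'}(z)_+\Big\},\qquad Y=(X-\Gamma(y))\,\mathbb I_{\mathcal G}.$$

We have $|d_i|\le2$, $\|d\|_1\le2K$ and $|Y|\le3K\lambda\tau$. We claim that

$$\begin{aligned}-f_S(v)\le{}&Y+2K^2\lambda^2\tau^2+K\,\mathbb I_{\mathcal E^c}+8K\lambda\tau\,\mathbb I_{\mathcal D^c}\\&+19K\lambda W\,w(S)\,\mathbb I\{\tau/W<w(S)\le\bar w\}+4K\lambda\,\mathbb I\{\text{wide}\}.\end{aligned}\tag{7}$$

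The regret is at most $K$, so (7) holds in a wide round and on $\mathcal E^c$. Three cases remain, all on $\mathcal E$.

- FOCUS returns at a stage $j<H$. Then $\tau_{j+1}/W<w(S)\le\bar w$. By (5), the regret is at most $16K\lambda W w(S)$, and also $|Y|\le3K\lambda W w(S)$.
- FOCUS returns at stage $H$, and $\mathcal D$ fails. Then $Y=0$, and (5) bounds the regret by $8K\lambda\tau$.
- FOCUS returns at stage $H$, and $\mathcal D$ holds. Then $y$ lies in the cube, and Taylor's theorem gives $-f_{\tilde S}(v)\le-f_{\tilde S}(y)+X+2K^2\lambda^2\tau^2$. By (6), $f_{\tilde S}(y)\ge\Gamma(y)$.

By (3) and (7), it remains to prove that $\mathbb EY\le CKLM\lambda^2\tau^{1+s}$.

**Step 5: Cancellation in the ideal run.** Under $\mathbb P^*$, the vector $y-v$ is centered and independent of $v$. Hence $\mathbb E^*\langle\nabla u(S^*,v),y-v\rangle=0$, and Assumption 3 gives

$$|\mathbb E^*\langle\nabla u(S^*,y),y-v\rangle|\le2K^2\tau^2.$$

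The vector $\nabla u(\tilde S,y)$ is a function of the centers and the samples, with entries in $[-1,1]$. Given all centers and samples, the Gaussian update of Step 2 shows that $v$ has density proportional to $\prod_ip_i(v_i)\phi_\tau(v_i-y_i)$. For a standard normal $\zeta$, (1) yields

$$\mathbb E^*\big|\mathbb E^*[y_i-v_i\mid y_i]\big|=\int\Big|\mathbb E\big[\tau\zeta\,(p_i(a-\tau\zeta)-p_i(a))\big]\Big|\,da\le2L\tau^{1+s}.$$

Thus $\mathbb E^*X\le2ML\tau^{1+s}+2K^2\tau^2$.

Next, $|X|\le2K\|y-v\|_\infty$ and $\mathbb E^*\|y-v\|_\infty^2\le C\lambda^2\tau^2$. Independence of $y-v$ and $v$ gives $\mathbb E^*[|X|\mathbb I_{\mathcal D^c}]\le CKLM\lambda^2\tau^{1+s}$. The Cauchy–Schwarz inequality and (3) give $\mathbb E^*[|X|\mathbb I_{\mathcal E^c}]\le CK\lambda\tau^2$. Consequently,

$$\mathbb E^*[X\mathbb I_{\mathcal G}]\le CKLM\lambda^2\tau^{1+s}.\tag{8}$$

**Step 6: Different gradients imply a gain.** Let $G=\mathbb E^*[\Gamma(y)\mathbb I_{\mathcal G}]$. We show that for every arm $i$,

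$$b\,\mathbb E^*[|d_i|\mathbb I_{\mathcal G}]\le8G+C\tau^2.\tag{9}$$

Let $e_i$ be the $i$th unit vector. On $\mathcal G$, both points $y\pm be_i$ lie in the cube. By (6) and Taylor's theorem, $f_{\tilde S}$ is at least $b|d_i|-2b^2$ at one of them. Since $b|d_i|\le2b$,

$$b|d_i|\le\Gamma(y+be_i)+\Gamma(y-be_i)+2b^2\quad\text{on }\mathcal G.\tag{10}$$

Under $\mathbb P^*$, condition on $v$ and on all centers and samples before stage $H$. This fixes $A_H$ and the super arms kept from stage $H-1$. The center $y$ is then Gaussian with covariance $\frac34\tau^2I$.

Let $\Psi(z,y')$ be the conditional mean of $\Gamma(z)$ when the last center equals $y'$. It is the integral over $r\in[0,2b)$ of the probability that some listed super arm has $f_{S'}(z)>r$. This probability is $1$ if a previously kept super arm qualifies. Otherwise it is $1-(1-q_r(z,y'))^m$, where $q_r(z,y')$ is the probability that one sample $\theta$ of stage $H$ satisfies $\mathcal O(\theta)\subseteq A_H$ and $f_{\mathcal O(\theta)}(z)>r$.

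Take $z=y\pm be_i$. Moving the last center from $y$ to $z$ moves $Q_H$ by Mahalanobis distance at most $1/(8\lambda)$. Lemma 4 gives $q_r(z,y)\le2q_r(z,z)+4\beta$. On $[0,\infty)$, the function $q\mapsto1-(1-q)_+^m$ is nondecreasing, subadditive and at most $mq$. Hence

$$\Psi(z,y)\le2\Psi(z,z)+8bm\beta.$$

The laws of $z$ and $y$ are at Mahalanobis distance at most $1/(4\lambda)$. A second use of Lemma 4 bounds the conditional mean of $\Psi(z,z)$ by twice that of $\Psi(y,y)$, plus $8b\beta$. The event $\mathcal D$ depends only on $v$, so removing the conditioning and using (3) gives

$$\mathbb E^*[\Gamma(y\pm be_i)\mathbb I_{\mathcal D}]\le4\,\mathbb E^*[\Gamma(y)\mathbb I_{\mathcal D}]+24bm\beta\le4G+C\tau^2.$$

Together with (10), this proves (9).

**Step 7: The gain pays for the estimation error.** On $\mathcal G$ we have $|X|\le\lambda\tau\|d\|_1=8\lambda^2b\|d\|_1$. Summing (9) over the arms yields

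$$\mathbb E^*|Y|\le65M\lambda^2G+CM\lambda^2\tau^2.$$

Since $2\eta\lambda=1/(65M\lambda^2)$, Lemma 4 gives

$$\mathbb EY\le\mathbb E^*Y+\frac{\mathbb E^*|Y|}{65M\lambda^2}+12K\lambda\tau\beta\le\big(\mathbb E^*[X\mathbb I_{\mathcal G}]-G\big)+G+CK\lambda\tau^2.$$

The terms in $G$ cancel, and (8) completes the proof. ■

### D Proof of Lemma 3

For the analysis, replace $(\hat v_i,w_i)$ by $(v_i,0)$ whenever $w_i>\bar w$, and run SWEEP on these inputs. The triples remain independent, and this run agrees with the algorithm unless the round is wide. We show that the vector $\theta$ it produces satisfies

$$\mathbb EV(\theta)\ge\mathbb EV(v)-3K\delta.\tag{11}$$

**Rounding.** Let $\tilde v_i$ be uniform on the fine cell containing $v_i$, drawn independently across arms. The densities of $v_i$ and $\tilde v_i$ both dominate $(p_i)_\gamma$, so their total variation distance is at most $L\gamma^s\le\delta/M$. Hence $\mathbb EV(\tilde v)\ge\mathbb EV(v)-K\delta$.

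**Labels.** Define a function $q_i\le p_i$ as follows. On the core of each coarse cell, it equals the infimum of $p_i$ over that cell. Elsewhere it is zero. Then

$$\int q_i\ge(1-2\bar w/\sigma)(1-L\sigma^s)\ge1-\kappa.$$

Independently for each arm, declare it *flat* with probability $q_i(v_i)/p_i(v_i)$. Label a flat arm by the coarse cell containing $v_i$, and give every other arm a blank label. Let $J^*$ be the set of arms that are not flat. Then $\mathbb P(|J^*|>k)\le(M\kappa)^{k+1}=\delta$.

Condition on the labels, and suppose that $|J^*|\le k$. The triples are still independent. For a flat arm, $v_i$ is uniform on the core of its label. This core equals $I_i$, because $|\hat v_i-v_i|\le\bar w$. In particular, the labels determine $F$ on all assignments that cover $J^*$.

**The sweep with $J=J^*$.** Each block has at most $\gamma^{-k}$ admissible extensions. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the adopted extension falls short of the best admissible value of $F$ by at most

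$$K\sqrt{2\log(2\gamma^{-k})/n}\le K\delta/M$$

in expectation. The fine cells containing the true means are always admissible.

For the first block, assigning the true cells gives expected value $\mathbb E[V(\tilde v)\mid\text{labels}]$. Now consider a later block $\{i\}$. Given the labels, the current assignment depends only on the triples of earlier blocks and on internal randomness, so it is independent of $v_i$. Also, $v_i$ is uniform on $I_i$, which is a union of fine cells. Assigning the true cell of $v_i$ therefore leaves the expectation of $F$ unchanged.

There are at most $M$ nonempty blocks, so

$$\mathbb E[V(\theta^{J^*})\mid\text{labels}]\ge\mathbb E[V(\tilde v)\mid\text{labels}]-K\delta.$$

We have $V(\theta)\ge V(\theta^{J^*})$, and the event $|J^*|>k$ costs at most $K\delta$. This proves (11).

**Conclusion.** If the round is not wide, then $S=\mathcal O(\theta)$ and $|\theta_i-v_i|\le2w_i+\gamma$. Since $\gamma\le\delta$, Assumption 2 gives $V(\theta)-u(S,v)\le2\sum_{i\in S}w_i+K\delta$. In a wide round, this difference is at most $K$. Combining these bounds with (11) proves the lemma. ■

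### E Proof of Theorem 3

Let $a=s$ in case (a) and $a=0$ in case (b). In this section, set

$$n=\lceil(KT)^{1/(D+2+a)}\rceil,\qquad\varepsilon=1/(64n),\qquad\pi=\varepsilon^a.$$

**Means.** For each $g\in\{0,\dots,n-1\}^D$, form a pair of segments

$$x(g,j,r)=16\varepsilon g+(8\varepsilon j+r)e_1,\qquad j\in\{0,1\},\quad r\in[0,\varepsilon].$$

They lie in $[0,1/4]^D$. Let $o_g=1/2$ in case (a), and $o_g=1/2+2\varepsilon g_1$ in case (b). For bits $\omega=(\omega_g)$, define

$$\mu_\omega(x(g,j,r))=o_g+r-\varepsilon\,\mathbb I\{j\ne\omega_g\}.$$

In case (a), add the segment $\{re_1:1/2\le r\le3/4\}$, with $\mu_\omega(re_1)=r$.

Each segment has slope $1$. Points on different segments with indices $g$ and $g'$ are at distance at least $7\varepsilon\max\{1,|g_1-g_1'|\}$, and their means differ by at most $2\varepsilon(1+|g_1-g_1'|)$. A point $re_1$ of the added segment is at distance at least $r-1/4$ from every pair, and the means differ by at most $r-1/2+\varepsilon$. So $\mu_\omega$ is $1$-Lipschitz on these segments, with values in $[1/4,3/4]$. Extend it to $\mathcal X$ by McShane's theorem and clip it to $[0,1]$. Outcomes are Bernoulli.

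**Arrivals.** With probability $\pi$, a context is $x(g,j,r)$ with $g$, $j$ and $r$ uniform. Otherwise it is uniform on the added segment. This law does not depend on $\omega$. Given $g$, the mean is uniform on $[o_g-\varepsilon,o_g+\varepsilon]$.

A uniform density on an interval of length $l$ satisfies $1-\int p_\rho=\min\{1,2\rho/l\}\le(2\rho/l)^s$. In case (b), the mean is uniform on an interval of length $1/32$, so it is $(64,s)$-regular. In case (a), the mixture satisfies $1-\int p_\rho\le\pi(\rho/\varepsilon)^s+8\rho^s=9\rho^s$.

**Rewards.** Let $u(S,z)=K/2+\sum_{i\in S\cap[K]}\psi(z_i)$. In case (a), take $\psi(z)=z-1/2$. In case (b), take the $2\varepsilon$-periodic function with $\psi(1/2\pm r)=\pm\min\{r,\varepsilon-r\}$ for $r\in[0,\varepsilon]$.

The exact oracle selects the arms $i\le K$ with $\psi(\theta_i)>0$, and fills the remaining places with arms of index greater than $K$. Neither $u$ nor the oracle depends on $\omega$. Call arm $i\le K$ *misclassified* if it is selected while $\psi(v_i)<0$, or omitted while $\psi(v_i)>0$. The regret of a round is the sum of $|\psi(v_i)|$ over the misclassified arms.

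**Testing.** Reveal all past outcomes to the learner. If $\omega$ and $\omega'$ differ only at $g$, the Kullback–Leibler divergence between the laws of the past observations is at most

$$2KT\cdot\pi n^{-D}\cdot6\varepsilon^2\le1/2.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Suppose that arm $i\le K$ has context $x(g,j,r)$ with $r\in[\varepsilon/4,3\varepsilon/4]$. Then $\psi(v_i)$ has opposite signs under $\omega$ and $\omega'$, and absolute value at least $\varepsilon/4$ under both. The probability of misclassification, averaged over the two, is at least $1/4$. Contexts of this form have total probability $\pi/2$.

For uniformly random $\omega$, the expected regret is therefore at least $KT\pi\varepsilon/32$. Since $n\le2(KT)^{1/(D+2+a)}$, this is at least $c(KT)^{(D+1)/(D+2+a)}$. Some fixed $\omega$ attains the average. ■

### F Proof of Proposition 1

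Use the contexts $(i/M)e_1$ and Bernoulli outcomes. Let $\varepsilon=1/(10M\sqrt T)$, and draw the mean vector $v$ once, uniformly from $\{1/2-\varepsilon,1/2+\varepsilon\}^M$. It extends to a $1$-Lipschitz function on $\mathcal X$.

In round $t$, draw a secret super arm $S_t^\circ$ uniformly. Its reward is $1$, and every other super arm has reward $1/2$, whatever the means. The oracle returns $S_t^\circ$ if $\|\theta-v\|_\infty<\varepsilon$, and $[K]$ otherwise. It has ratio $1/2$, and $V_t(v)=1$.

Compare this with a null run, in which all means and rewards equal $1/2$ and the oracle always returns $[K]$. By Pinsker's inequality, the tables of outcomes can be coupled to agree except with probability $\varepsilon\sqrt{2MT}\le1/10$.

In the null run, each oracle query is at distance less than $\varepsilon$ from $v$ with probability at most $2^{-M}$. Each reward evaluation or selection hits the current secret with probability $\binom{2K}{K}^{-1}\le2^{-K}$. So, with probability at least $1-1/10-(N+T)2^{-K}\ge1/2$, the two runs agree and the learner never selects a secret super arm.

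On this event the regret is $T/2$, and it is always nonnegative. Hence some fixed $v$ has $\mathrm{Reg}(T)\ge T/4$. ■
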